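\documentclass[10pt]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{cclaim}{Claim}
\newcommand{\nat}{{\mathbb N}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\prob}{{\rm Prob}}

\title{On generating independent random strings:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Zimand proved that a computable function can turn two independent $n$-bit strings of Kolmogorov complexity at least $s(n)$, for computable $s$, into polynomially many pairwise independent random strings of length about $s(n)/3$. Randomness and independence are meant up to logarithmic terms, which depend on the degree of the polynomial. A proof is given that consists of one union bound and one compression argument. Like the original, it covers every level of dependency between the inputs. It also allows the outputs to have the full length $s(n)$.
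\end{abstract}

\section{Introduction}

The study of Kolmogorov extractors asks what an algorithm can do with strings that are only partly random, the randomness in a string $x$ being measured by its Kolmogorov complexity $K(x)$. Little can be done with a single string~\cite{vv}, but from several sufficiently independent strings one can compute a random one~\cite{fhpvw}. The area is surveyed in~\cite{survey}. Our concern is with two $n$-bit inputs that are at most $\alpha(n)$-dependent, meaning that knowledge of either one lowers the complexity of the other by at most $\alpha(n)$.
\smallskip

\emph{Question.} Can one compute from two such strings many random strings, each nearly independent of either input and of every other output?
\smallskip

The main theorem of Zimand's paper~\cite[Theorem 2]{cie} answers this positively. For inputs of complexity at least $s(n)$, where $s$ is computable and $(6k+15)\log n<s(n)\le n$, it gives $n^k$ outputs of length $s(n)/3-(2k+5)\log n$. We give a short proof of that theorem, in which the restriction on the output length disappears. As in the original, the function is computable but not efficient. The two polynomial-time results of~\cite{cie} are not treated here.
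\smallskip

\emph{Theorem 1.} (Informal statement.) Fix $k$ and a computable length $m=m(n)\le s(n)\le n$. From two $n$-bit strings that have complexity at least $s(n)$ and are at most $\alpha(n)$-dependent, one can compute $n^k$ strings of length $m$ and complexity at least $m-\alpha(n)-(k+O(1))\log n$. The inputs and outputs together are pairwise at most $(\alpha(n)+(2k+O(1))\log n)$-dependent.
\smallskip

The dependency bound is the same as in~\cite{cie}. The logarithmic term in the complexity bound is written there as $O(\log n)$. Its constant has to be read as depending on $k$: we show that otherwise no computable function satisfies the statement.

The proof in~\cite{cie} builds on~\cite{stacs}. It uses shifts of a colored table that satisfies two balancing conditions on all large rectangles, and it analyzes them in two separate ways. To compare an output with an input, it defines bad columns, counts them, shows that the input is too complex to be one of them, and then compresses within a good column. To compare two outputs, it counts pairs of colors. Zimand later introduced \emph{rainbow balanced} tables~\cite{amplification}, where each column comes with its own set of colors, whose size is tuned to $\alpha(n)$. These give one output of length $s(n)-7\log n$, with a sharper error term than ours, and their analysis also goes through bad columns. One could get many outputs by cutting that string in two and applying the finite field construction of~\cite[Theorem 1]{cie}, at the cost of a second stage and half of the length.

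Our proof rests on two observations. First, the inputs can be treated as outputs of two more tables, namely the two projections. A single requirement then covers all pairs: no output table can be predicted well from another table on a $2^m$-by-$2^m$ rectangle. Second, larger rectangles are never needed, because deleting the last $m$ bits from shortest programs for the two inputs confines them to such a rectangle. A program $q$ that computes an output from another string of the collection is a predictor, so it is correct on only about $2^m$ cells of this rectangle. The $2m$ deleted bits can therefore be replaced by $q$ and about $m$ bits. This cannot save much more than $\alpha(n)$ bits, so $q$ has length at least about $m-\alpha(n)$. No bad columns, sets of colors or field arithmetic are involved.

Several ingredients are borrowed. Describing the inputs by their rank in a small enumerable set is the method of Fortnow, Hitchcock, Pavan, Vinodchandran and Wang~\cite{fhpvw}. Tables obtained by the probabilistic method and exhaustive search are used as in~\cite{stacs,cie}. Prediction from a row or a column is the rainbow idea of~\cite{amplification}, with one color in place of each set. Truncating a shortest program is a standard device, used for example in~\cite{counting}.

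Sections~\ref{s:prelim} and~\ref{s:indep} fix the terminology. The whole proof of Theorem~1 is in Sections~\ref{s:tables} and~\ref{s:main}. Section~\ref{s:loss}, which that proof does not use, justifies the remark about the dependence on $k$.

\subsection{Preliminaries}
\label{s:prelim}

Strings are binary, logarithms are in base $2$, and $[r]=\{1,\ldots,r\}$. We use plain complexity with respect to a fixed optimal universal machine $U$. Thus $K(x)$ is the least length of a program $p$ with $U(p)=x$, and $K(x\mid y)$ is the least length of a program $p$ with $U(p,y)=x$. Hidden constants depend on $U$ and on nothing else. We have $K(x)\le |x|+O(1)$ and $K(x\mid y)\le K(x)+O(1)$. A fixed number of strings of length $O(n)$ can be encoded as one string at a cost of $O(\log n)$ bits beyond their total length.

The only theorem that we quote is the Symmetry of Information Theorem of Kolmogorov and Levin~\cite{zl}. For $n\ge2$ and strings $x,y$ of length at most $n$, it gives
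\begin{align}
K(xy)&\ge K(x)+K(y\mid x)-O(\log n), \label{e:chain}\\
K(y)-K(y\mid x)&\le K(x)-K(x\mid y)+O(\log n). \label{e:symmetry}
\end{align}

\subsection{Dependency of strings}
\label{s:indep}

\begin{definition}
We call $x$ and $y$ at most $d$-dependent if neither $K(x)-K(x\mid y)$ nor $K(y)-K(y\mid x)$ exceeds $d$. A list of strings is pairwise at most $d$-dependent if this holds for the entries in any two different positions.
\end{definition}

As in the proofs of~\cite{cie}, bounds such as $\alpha(n)$ are always evaluated at the input length $n$.

\subsection{Unpredictable tables}
\label{s:tables}

Let $N=2^n$ and $M=2^m$. A \emph{table} is a function on $\zo^n\times\zo^n$, and its arguments are called \emph{cells}. We fix the two tables
\[
T_1(u,v)=u,\qquad T_2(u,v)=v,
\]
and look for further tables $T_3,\ldots,T_r$ with values in $\zo^m$. On a rectangle $B_1\times B_2$, the values of $T_j$ lie in the set $V_j$, where $V_1=B_1$, $V_2=B_2$, and $V_j=\zo^m$ for $j\ge3$.

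\begin{definition}
\label{d:unpredictable}
The family $T_3,\ldots,T_r$ is unpredictable if for all distinct $i,j\in[r]$ with $i\ge3$, all nonempty $B_1,B_2\subseteq\zo^n$ of size at most $M$, and every function $g:V_j\to\zo^m$, fewer than $6nM$ cells $(u,v)\in B_1\times B_2$ satisfy
\begin{equation}
\label{e:hit}
g(T_j(u,v))=T_i(u,v).
\end{equation}
\end{definition}

\begin{lemma}
\label{l:exist}
If $m\le n$ and $3\le r\le N$, then an unpredictable family exists.
\end{lemma}

\begin{proof}
Choose all entries of $T_3,\ldots,T_r$ independently and uniformly. Fix $i$, $j$, $B_1$, $B_2$, $g$, and let $Z$ count the cells of $B_1\times B_2$ that satisfy~(\ref{e:hit}). Conditioned on $T_j$, these at most $M^2$ cells satisfy~(\ref{e:hit}) independently, each with probability $1/M$. Hence ${\rm E}[2^Z]\le(1+1/M)^{M^2}\le e^M<N^M$, and Markov's inequality gives
\[
\prob[Z\ge 6nM]=\prob[2^Z\ge N^{6M}]<N^{-5M}.
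\]
Each of the five objects $i,j,B_1,B_2,g$, taken in this order, can be chosen in at most $N^M$ ways. Indeed, $r\le N$, each of $B_1,B_2$ can be written as a list of $M$ strings with repetitions allowed, and $g$ has at most $M$ arguments with $M\le N$ possible values for each. By the union bound, the family fails to be unpredictable with probability less than $1$.~\qed
\end{proof}

\section{Generating the independent random strings}
\label{s:main}

We can now state and prove the result precisely. Theorem~2 of~\cite{cie} is the case where $m$ is $s(n)/3-(2k+5)\log n$, rounded to an integer.

\begin{theorem}
\label{t:main}
Let $k\in\nat$ and let $m(n)\le s(n)\le n$, where $m:\nat\to\nat$ is computable. There is a computable function $f$ that maps two strings $x_1,x_2$ of length $n$ to $n^k$ strings $x_3,\ldots,x_{n^k+2}$ of length $m=m(n)$, such that the following holds for every $n$ with $n^k+2\le 2^n$ and every function $\alpha(n)$. If

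(i) $K(x_1)\ge s(n)$ and $K(x_2)\ge s(n)$, and

(ii) $x_1$ and $x_2$ are at most $\alpha(n)$-dependent,

\noindent then

(a) $K(x_i)\ge m-\alpha(n)-(k+O(1))\log n$ for all $i\in\{3,\ldots,n^k+2\}$, and

(b) $x_1,x_2,\ldots,x_{n^k+2}$ are pairwise at most $(\alpha(n)+(2k+O(1))\log n)$-dependent.
\end{theorem}

\begin{proof}
Let $r=n^k+2$. For the finitely many $n$ with $r>2^n$, let all outputs be $0^m$. From now on $r\le 2^n$, so $n\ge2$ and $k\le n$. Definition~\ref{d:unpredictable} involves only finitely many finite objects, so from $n,m,k$ we can compute the lexicographically first unpredictable family $T_3,\ldots,T_r$, which exists by Lemma~\ref{l:exist}. The outputs of $f$ are
\[
x_i=T_i(x_1,x_2),\qquad i=3,\ldots,r.
\]
The same equation holds for $i=1$ and $i=2$.

\begin{cclaim}
\label{c:main}
For all distinct $i,j\in[r]$ with $i\ge3$,
\[
K(x_i\mid x_j)\ge m-\alpha(n)-\log i-\log j-O(\log n).
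\]
\end{cclaim}

To prove the claim, take a shortest program for $x_h$, where $h\in\{1,2\}$. By~(i) it has at least $m$ bits. Delete its last $m$ bits, call the remainder $p_h$, and put
\[
B_h=\{u\in\zo^n \mid U(p_hw)=u \mbox{ for some } w\in\zo^m\}.
\]
Then $x_h\in B_h$ and $|B_h|\le M$. Let $q$ be a shortest program with $U(q,x_j)=x_i$, and put
\[
G=\{(u,v)\in B_1\times B_2 \mid U(q,T_j(u,v))=T_i(u,v)\}.
\]
This set contains $(x_1,x_2)$. For $a\in V_j$, let $g(a)=U(q,a)$ if this computation halts with an $m$-bit output, and let $g(a)=0^m$ otherwise. Every cell of $G$ satisfies~(\ref{e:hit}) for this $g$, so $|G|<6nM$.

Given $p_1,p_2,q,i,j,n,m,k$, we can construct the tables and then enumerate $G$, by running in parallel all the computations in the definitions of $B_1$, $B_2$ and $G$. These eight items and the rank of $(x_1,x_2)$ in the enumeration thus describe $x_1x_2$. Each has $O(n)$ bits, and $n,m,k$ have $O(\log n)$ bits. Consequently,
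\begin{align*}
K(x_1x_2)&\le |p_1|+|p_2|+|q|+\log i+\log j+\log(6nM)+O(\log n)\\
&=K(x_1)+K(x_2)-m+K(x_i\mid x_j)+\log i+\log j+O(\log n).
\end{align*}
By~(\ref{e:chain}) and~(ii), we also have
\[
K(x_1x_2)\ge K(x_1)+K(x_2)-\alpha(n)-O(\log n).
\]
Comparing the two bounds proves Claim~\ref{c:main}.
\smallskip

Since $\log r\le k\log n+2$, the claim with $j=1$ gives~(a). For $i\ge3$ and any $j\ne i$, the claim and $K(x_i)\le m+O(1)$ give
\[
K(x_i)-K(x_i\mid x_j)\le\alpha(n)+(2k+O(1))\log n.
\]
By~(\ref{e:symmetry}), a bound of the same form holds for $K(x_j)-K(x_j\mid x_i)$. The only remaining pair is $x_1,x_2$, which is covered by~(ii). This proves~(b).~\qed
\end{proof}

\section{The logarithmic loss in complexity}
\label{s:loss}

A general convention in~\cite{cie} makes hidden constants depend only on the universal machine. We check that it cannot apply to the term $O(\log n)$ in part~(a) of Theorem~2 of that paper, and that our coefficient $k+O(1)$ is the correct one. The reason is a standard hitting set argument.

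\begin{proposition}
\label{p:loss}
Let $f$ be a computable function that maps two $n$-bit strings to $n^k$ strings of length $m=m(n)\le n$. For all sufficiently large $n$, whenever the $n^k$ outputs on a pair are distinct, one of them has complexity at most $m-k\log n+O(\log n)$.
\end{proposition}

\begin{proof}
We may assume $n^k\le M=2^m$. Draw a list of $\ell=\lceil 2nM/n^k\rceil$ strings independently and uniformly from $\zo^m$. For a fixed pair with distinct outputs, the list misses all the outputs with probability $(1-n^k/M)^\ell\le e^{-2n}$. There are only $2^{2n}$ pairs, so some list contains an output of every such pair. The first list with this property can be computed from $n$, $k$ and a program for $f$. For large $n$, each of its members therefore has complexity at most $\log\ell+O(\log n)=m-k\log n+O(\log n)$.~\qed
\end{proof}

Now let $n$ be large, $s(n)=\lfloor n/2\rfloor$, and $m$ be as in~\cite{cie}. Choose $n$-bit strings with $K(x_1x_2)\ge 2n$. Each has complexity at least $n-O(\log n)$ given the other, so (i) and (ii) hold with $\alpha(n)=O(\log n)$. Consider any computable $f$ that satisfies~(b). If two of its outputs coincide, then by~(b) their complexity is at most $(2k+O(1))\log n$. Otherwise Proposition~\ref{p:loss} applies. In both cases some output has complexity at most $m-\alpha(n)-(k-O(1))\log n$. Hence the coefficient of $\log n$ in~(a) must be at least $k-O(1)$.

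\end{document}
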